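# The price of estimated centralization in conditional marginal empirical likelihood screening

Claude

*Autonomous unpublished manuscript*

**Abstract** When some predictors are known in advance, the screening procedure of Hu and Lin (2017) regresses each of the $q$ remaining predictors on them and ranks the empirical likelihood ratios of residual times response. We determine how large $q$ can be. We assume known predictors with a fixed law, linear conditional means, sub-Weibull residuals and response, and mild moment conditions. At most $n$ predictors are active, with signals of order at least $n^{-\kappa}$, $0<\kappa<1/2$, and the other signals are of smaller order. If the residuals have tail exponent $\gamma_1$ and the known predictors have sample maximum $O_p(n^\rho)$, $\rho<1/2$, the worst-case limit is
$$\log q\asymp n^{\min\{1-2\kappa,\ \gamma_1(1-\kappa-\rho)\}}.$$
The second exponent is caused entirely by estimating the centralization, and it disappears for elliptical predictors. For a linear model with normal active predictors and sufficiently heavy Weibull inactive predictors, we find the threshold with its constant. Two non-elliptical examples violate the main probability bounds of Hu and Lin. Finally, under a nondegeneracy condition, one adjustment of the response restores the optimal order and constant, with only $2+\delta$ moments for the inactive residuals.

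**Keywords** Empirical likelihood · Conditional screening · Lower bound · Self-normalization · Large deviations

## 1 Introduction

Feature screening reduces a very large set of predictors by ranking them one at a time (Fan and Lv 2008). A basic measure of a screening method is the number $q$ of candidates it can handle with $n$ observations. For signals of order $n^{-\kappa}$, a standard information bound prevents any method from going beyond $\log q\asymp n^{1-2\kappa}$.

Barut et al. (2016) proposed to condition on predictors that are already known; later versions include Hong et al. (2016) and Huo et al. (2020). For logistic models whose predictors have tail exponent $\gamma_1$, Barut et al. obtained the range $\log q=o(n^{(1-2\kappa)\gamma_1/(\gamma_1+2)})$. Chang et al. (2013) ranked predictors by marginal empirical likelihood ratios, which studentize themselves. Hu and Lin (2017) combined the two ideas in a procedure called CMELR-CSIS. It centralizes each candidate by least squares on the known predictors before computing the ratio. Their bound on false selections is informative at best for $\log q=O(n^{\gamma/6})$, where $\gamma$ combines the tail exponents of the residuals and the response. For normal data this is $n^{1/6}$.

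One might expect the true range to be $\log q=o(n^{1-2\kappa})$ whatever the tails. Self-normalized sums have Gaussian moderate deviations under finite variance (Shao 1997), and only a fixed number of coefficients is estimated for each candidate.

In this paper we show that this expectation is wrong and find the correct range. We work with linear conditional means, known predictors with a fixed law, and the signal, tail and moment conditions of Sect. 3. In the worst case over this class, the critical exponent of $\log q$ for CMELR-CSIS is
$$(1-2\kappa)\min(1,\gamma_1/2).$$
For Laplace residuals, estimating a single coefficient therefore halves the exponent. Theorems 1 and 2 give the finer limit in terms of the tail of the known predictors. Theorem 3 gives an exact constant in a linear model. Theorem 4 shows that, under a nondegeneracy condition, centralizing the response removes the loss.

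The closest earlier results on the plug-in step concern fixed significance levels. Hjort et al. (2009) showed that estimated nuisance parameters change the limit law of empirical likelihood. Niu et al. (2024) studied tests that fit the predictor's regression but not the response's, and noted that a least squares fit can make them conservative. We find the opposite behaviour in the far tail. Lower bounds built on one exceptional observation are classical (Nagaev 1969), and Shao and Zhou (2014) used one to find necessary tail conditions for the largest sample correlation. Here the exceptional observation acts through the estimated coefficient, and its effect depends on a sign condition. Residualizing both variables is Neyman's (1959) orthogonalization; see Shah and Peters (2020) and, for empirical likelihood, Bravo et al. (2020). Our addition is a sharp bound for exponentially many such ratios that needs no accuracy from the fitted coefficients of the inactive predictors.

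Section 2 defines the statistics. Section 3 states the theoretical results and Sect. 4 gives the examples. A discussion follows in Sect. 5, and the proofs are in Sect. 6.

## 2 Conditional marginal empirical likelihood

### 2.1 Centralized predictors

We observe $n$ independent copies of $(X,Y)$, whose law may depend on $n$. Each predictor has mean zero and variance one. The vector $X_{\mathcal C}$ holds the known predictors. The remaining indices form a set $\mathcal D$ of size $q$, divided into an active set $\mathcal A$ and an inactive set $\mathcal N$.

Let $Z$ be either $X_{\mathcal C}$ or $(1,X_{\mathcal C}^{\mathrm T})^{\mathrm T}$. The second choice corresponds to centring the predictors at their sample means, and all our results hold for both. Throughout, the law of $Z$ does not depend on $n$, the matrix $\Sigma=\mathbb E(ZZ^{\mathrm T})$ is nonsingular, and
$$\mathbb E(X_j\mid Z)=a_j^{\mathrm T}Z,\qquad j\in\mathcal D. \tag{1}$$
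Put $U_j=X_j-a_j^{\mathrm T}Z$ and $\alpha_j=\mathbb E(U_jY)$.

*Remark 1* Hu and Lin state their linearity condition for every linear combination of $X$, which is equivalent to ellipticity (Eaton 1986). Their estimator and their proofs of sure screening use only its consequence (1), and their Example 6, which has Laplace predictors, is not elliptical. Theorem 1 covers both readings.

The empirical likelihood ratio for mean zero (Owen 2001) is
$$\ell(g_1,\dots,g_n)=2\sup_{\lambda\in\mathbb R}\sum_{i=1}^n\log(1+\lambda g_i),$$
where $\log x=-\infty$ for $x\le0$. It is invariant under a common rescaling of the $g_i$. Let $\hat\Sigma=n^{-1}\sum_iZ_iZ_i^{\mathrm T}$, and let $\hat a_j$ be the least squares coefficient of $X_j$ on $Z$. CMELR-CSIS ranks the predictors by
$$\hat l_j=\ell(\hat g_{1j},\dots,\hat g_{nj}),\qquad \hat g_{ij}=(X_{ij}-\hat a_j^{\mathrm T}Z_i)Y_i .$$

We write "whp" for "with probability tending to one". A ranking *separates* if whp every active statistic exceeds every inactive one. The letters $c,C$ denote positive constants, and $|\cdot|$ is the Euclidean norm.

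### 2.2 The effect of one observation

Write
$$\Delta_j=\hat a_j-a_j=\hat\Sigma^{-1}\frac1n\sum_iZ_iU_{ij},\qquad \hat g_{ij}=U_{ij}Y_i-\Delta_j^{\mathrm T}Z_iY_i. \tag{2}$$
Let $F=Z^{\mathrm T}\Sigma^{-1}\mathbb E(ZY)$ be the best linear predictor of $Y$ from $Z$.

The following picture guides the proofs. Through $\Delta_j$, one large residual $U_{kj}$ moves the average of the other $\hat g_{ij}$ by about $-F_kU_{kj}/n$. Empirical likelihood can discount one large term, but it cannot discount a shift spread over the whole sample. If the $k$th term opposes the shift, the constraint $1+\lambda\hat g_{kj}>0$ keeps the ratio small. This protection is absent when $F_kY_k\le0$.

### 2.3 Centralized response

Fix any $r>0$, and let $\psi(z)=z/\max(1,|z|^2/r^2)$ and $\psi_i=\psi(Z_i)$. Define
$$\tilde b=\Big(\sum_iZ_i\psi_i^{\mathrm T}\Big)^{-1}\sum_iZ_iY_i,\qquad \tilde Y_i=Y_i-\tilde b^{\mathrm T}\psi_i .$$
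Let $\tilde l_j$ be $\hat l_j$ computed with $\tilde Y_i$ in place of $Y_i$. This adjustment is made once, before screening. If all $|Z_i|\le r$, then $\tilde Y_i$ is the least squares residual.

The population versions are $\Omega=\mathbb E\{Z\psi(Z)^{\mathrm T}\}$, which is positive definite, $b=\Omega^{-1}\mathbb E(ZY)$ and $V=Y-b^{\mathrm T}\psi(Z)$. They satisfy
$$\mathbb E(ZV)=0,\qquad \mathbb E\{U_j\psi(Z)\}=0,\qquad \mathbb E(U_jV)=\alpha_j. \tag{3}$$

## 3 Sure screening properties and their limits

All constants in the following conditions are independent of $n$.

**Condition 1** $1\le|\mathcal A|\le n$, and for some $c_1>0$ and $\kappa\in(0,1/2)$,
$$\min_{j\in\mathcal A}|\alpha_j|\ge c_1n^{-\kappa},\qquad \max_{j\in\mathcal N}|\alpha_j|=o(n^{-\kappa}).$$

**Condition 2** For some positive $K_1,K_2,\gamma_1,\gamma_2$, all $j\in\mathcal D$ and all $u>0$,
$$\mathbb P(|U_j|>u)\le K_1e^{-K_2u^{\gamma_1}},\qquad \mathbb P(|Y|>u)\le K_1e^{-K_2u^{\gamma_2}}.$$

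**Condition 3** For some positive $c_2,\delta,K_3$, we have $\min_{j\in\mathcal N}\mathbb E(U_j^2Y^2)\ge c_2$ and $\mathbb E|ZY|^{2+\delta}\le K_3$.

**Condition 4** For some $K_4>0$ and $\rho\in[0,1/2]$, we have $\mathbb P(|Z|>K_4u^\rho)\le1/u$ for all $u\ge1$.

Conditions 1–3 follow Hu and Lin, except that we exclude $\kappa=0$ and bound $|\mathcal A|$. For a fixed law, the moment bound on $ZY$ is equivalent to their assumption that $\max_i|Z_iY_i|=O_p(n^\omega)$ for some $\omega<1/2$. Condition 4 says that $\max_i|Z_i|=O_p(n^\rho)$. By Chebyshev's inequality it always holds with $\rho=1/2$.

### 3.1 A sufficient condition

The first lemma bounds the ratio uniformly over a finite-dimensional family. The vector $t$ in it may therefore depend on the data.

**Lemma 1** *Fix $d,\delta,K$ and $\vartheta\in(0,1)$. Let $\log n\le L=o(n)$ and $m=o(1)$. For each of at most $e^L$ indices $j$, let $W_{1j},\dots,W_{nj}$ be independent copies of $W_j\in\mathbb R^d$, where $\mathbb E|W_j|^{2+\delta}\le K$. For $t\in\mathbb R^d$ put $\mu=\mathbb E(t^{\mathrm T}W_j)$ and $\sigma^2=\mathbb E(t^{\mathrm T}W_j)^2$. Call $t$ admissible for $j$ if $|t|\le K$, $|\mu|\le m$ and $\sigma^2\ge1/K$.*

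*Then whp, for all $j$ and all admissible $t$, the supremum defining $\ell=\ell(t^{\mathrm T}W_{1j},\dots,t^{\mathrm T}W_{nj})$ is attained at some $\lambda$, and*
$$\ell\le2n\lambda\mu-(1-\vartheta)n\lambda^2\sigma^2+\frac{2L}{\vartheta}+r_n\le\frac{n\mu^2}{(1-\vartheta)\sigma^2}+\frac{2L}{\vartheta}+r_n, \tag{4}$$
*where $r_n=O(\log n)+o(L+nm^2)$ is nonrandom.*

The next lemma controls the error in the centralization.

**Lemma 2** *Assume Condition 4, and the bound on $U_j$ in Condition 2 for $j$ in a set $J$ of size at most $e^L$. Let $\log n\le L\le n^{1-\epsilon}$ for some $\epsilon>0$, and fix $K'\in(0,K_2)$. Put $T=(C_0\log n)^{1/\gamma_1}$ and $I_j=\{i:|U_{ij}|>T\}$, with $C_0$ large enough. Then, uniformly over $j\in J$,*

*(a) $\sum_{i\in I_j}|U_{ij}|^{\gamma_1}\le(L+\log n)/K'$ whp;*

*(b) $|\sum_{i\notin I_j}Z_iU_{ij}|=O_p(h_n\sqrt{nL})$;*

*(c) $|\Delta_j|=O_p(h_n\sqrt{L/n}+n^{\rho-1}L^{1/\gamma_1})$.*

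*Here $h_n=1$ if $\rho<1/2$, and $h_n$ is a power of $\log n$ if $\rho=1/2$.*

For the active predictors we have the following bound.

**Lemma 3** *Assume Conditions 1 and 3, and Condition 2 for $Y$ and for $j\in\mathcal A$. Let $c>0$, and let $s_j$ be numbers bounded away from zero and infinity with $|\alpha_j|\ge cs_jn^{-\kappa}$ for $j\in\mathcal A$. If $s_j^2\ge\mathbb E(U_jY)^2$ for these $j$, then*
$$\min_{j\in\mathcal A}\hat l_j\ge\{c^2-o_p(1)\}n^{1-2\kappa}.$$
*If instead $s_j^2\ge\mathbb E(U_jV)^2$, the same bound holds for $\tilde l_j$.*

Define
$$\xi=\min\{1-2\kappa,\ \gamma_1(1-\kappa-\rho)\}.$$

**Theorem 1** *Assume Conditions 1–4 and $\log q=o(n^\xi)$. If $\rho=1/2$, assume also that $\log q\le n^{1-2\kappa-\epsilon}$ for some $\epsilon>0$. Then*
$$\max_{j\in\mathcal N}\hat l_j=o_p(n^{1-2\kappa}),\qquad \min_{j\in\mathcal A}\hat l_j\ge cn^{1-2\kappa}\quad\text{whp},$$
*so CMELR-CSIS separates. If $X$ is elliptical, Conditions 1–3 and $\log q=o(n^{1-2\kappa})$ suffice.*

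*Remark 2* The exponent $\xi$ does not involve $\gamma_2$. If the $a_j$ were known, the same proof with $\Delta_j=0$ would give separation for $\log q=o(n^{1-2\kappa})$. The second term of $\xi$ is thus due to estimation alone.

### 3.2 Lower bounds

We say that the inactive predictors are *Weibull* if they are symmetric, independent of one another and of all other variables, and satisfy
$$\mathbb P(|X_j|>u)=\exp(-K_0u^{\gamma_1}).$$
The constant $K_0$ is determined by the unit variance. The case $\gamma_1=1$ is the Laplace law. The next lemma makes Sect. 2.2 precise.

**Lemma 4** *Let the inactive predictors be Weibull. Suppose that $Y$ satisfies Condition 2, $\mathbb EY^2\ge c$, $\mathbb E|ZY|^2\le C$ and $\max_i|Z_iY_i|=O_p(\log n)$. Let $D=D(n)>0$ and $m\in[n^{-1/2+\epsilon},n^{-\epsilon}]$ be nonrandom, where $\epsilon>0$. Suppose that whp some index $k$ satisfies*
$$F_kY_k\le0,\qquad |F_k|\ge D,\qquad |Z_k|\le C|F_k|. \tag{5}$$
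*If $Q=|\mathcal N|\exp\{-K_0(nm/D)^{\gamma_1}\}\to\infty$, then for every $\eta>0$, whp at least $Q/16$ inactive predictors have*
$$\hat l_j\ge(1-\eta)nm^2/\mathbb EY^2 .$$

It follows that the order in Theorem 1 is exact.

**Theorem 2** *Let $\kappa\in(0,1/2)$, $\gamma_1>0$, $\rho\in[0,1/2)$ and $\log q/n^\xi\to\infty$. There is a logistic model with independent predictors, one known predictor and $\mathcal A=\{1\}$ that satisfies Conditions 1–4 for every $\gamma_2$, and in which whp more than $\sqrt q$ inactive predictors have $\hat l_j\ge\hat l_1$.*

In this model, every threshold that keeps the active predictor also keeps exponentially many inactive ones. Taking $\rho=1/2$ in Theorem 1 and $\rho$ close to $1/2$ in Theorem 2 gives the limit without Condition 4.

**Corollary 1** *Let $\log q\sim n^x$ and $\xi_0=(1-2\kappa)\min(1,\gamma_1/2)$. If $x<\xi_0$, CMELR-CSIS separates under Conditions 1–3. If $x>\xi_0$, it fails to separate in some model satisfying them.*

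The loss also occurs when the known predictors and the response are normal. Consider the linear model
$$Y=X_{\mathcal C}^{\mathrm T}\beta_{\mathcal C}^*+n^{-\kappa}X_1+\varepsilon. \tag{6}$$
Here $X_{\mathcal C}$, $X_1$ and $\varepsilon$ are independent and centred normal, $\operatorname{var}(Y)=1$, and $\operatorname{var}(X_{\mathcal C}^{\mathrm T}\beta_{\mathcal C}^*)=R^2\in(0,1)$ is fixed.

**Theorem 3** *In model (6), let $0<\kappa<1/2$, and let the inactive predictors be Weibull with $\gamma_1\le(1-2\kappa)/(1-\kappa)$. Put*
$$L^*=K_0\left\{\frac{n^{1-\kappa}}{\sqrt{2R^2(1-R^2)\log n}}\right\}^{\gamma_1}$$
*and fix $\eta\in(0,1)$. If $\log q\le(1-\eta)L^*$, CMELR-CSIS separates. If $\log q\ge(1+\eta)L^*$, then whp at least $\exp(\eta L^*/2)$ inactive predictors outrank $X_1$.*

*Remark 3* To first order, the denominator is the largest $|F_i|$ among the observations where $F_i$ and $Y_i$ disagree in sign. As $R^2$ increases towards $1/2$, a more informative conditioning set lowers the number of predictors that the procedure can handle.

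### 3.3 Removing the loss

**Condition 5** The smallest eigenvalue of $\mathbb E\{V^2(U_j,Z^{\mathrm T})^{\mathrm T}(U_j,Z^{\mathrm T})\}$ is at least $c_3>0$ for every $j\in\mathcal D$.

Since $\mathbb E(V^2\mid X)\ge\operatorname{var}(Y\mid X)$, this holds if $\operatorname{var}(Y\mid X)$ and $\mathbb EU_j^2$ are bounded below. It also holds if each $X_j$, $j\in\mathcal D$, is independent of $Z$ and $\operatorname{var}(Y\mid X)$ is at least a fixed positive function of $Z$. It therefore holds in the models of Theorems 2 and 3.

**Theorem 4** *Assume Conditions 1, 3 and 5, and Condition 2 for $Y$ and for $j\in\mathcal A$. For $j\in\mathcal N$ replace the tail bound by $\mathbb E|U_j|^{2+\delta}\le K_3$. Let $c_*>0$ satisfy*
$$|\alpha_j|\ge c_*\{\mathbb E(U_jV)^2\}^{1/2}n^{-\kappa},\qquad j\in\mathcal A .$$
*If $\log q=O(n^{1-2\kappa})$, then*
$$\max_{j\in\mathcal N}\tilde l_j\le2\log q+o_p(n^{1-2\kappa}),\qquad \min_{j\in\mathcal A}\tilde l_j\ge\{c_*^2-o_p(1)\}n^{1-2\kappa}.$$
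*Hence the ranking by $\tilde l_j$ separates if $\limsup\log q/n^{1-2\kappa}<c_*^2/2$. If $\liminf\log q/n^{1-2\kappa}>c_*^2/2$, no ranking separates in all models satisfying these assumptions.*

## 4 Examples

*Example 1* This example records the standard information bound. Let $m=cn^{-\kappa}$, and let the only active index be $j_0\in\mathcal D$. Consider two models with independent predictors:

(i) all predictors are uniform on $\{-1,1\}$, and $Y\in\{0,1\}$ follows the logistic model $\mathbb P(Y=1\mid X)=(1+mX_{j_0})/2$;

(ii) all predictors and $\varepsilon$ are independent standard normal, and $Y=mX_{j_0}+(1-m^2)^{1/2}\varepsilon$.

Write $\mathbb P_{j_0}$ for the law of the sample, and $\mathbb P_0$ for the law with $m=0$. Under $\mathbb P_{j_0}$, the log-likelihood ratio has mean $\{1/2+o(1)\}nm^2$ and variance $O(nm^2)$. Split according to whether it exceeds $(1+\eta)nm^2/2$. For every $\eta>0$ and every selected set $\hat S$ with at most $d$ elements, this gives
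$$\frac1q\sum_{j\in\mathcal D}\mathbb P_j(j\in\hat S)\le o(1)+\frac{e^{(1+\eta)nm^2/2}}{q}\sum_{j\in\mathcal D}\mathbb P_0(j\in\hat S)\le o(1)+\frac dq\,e^{(1+\eta)nm^2/2}. \tag{7}$$
Model (ii) shows in particular that the order in the elliptical part of Theorem 1 cannot be improved.

*Example 2* This is the main model for Theorem 2. If $\rho=0$, let the known predictor $X_0$ be uniform on $\{-1,1\}$. If $0<\rho<1/2$, let
$$X_0=\frac{\mathbb E\zeta-\zeta}{\{\operatorname{var}(\zeta)\}^{1/2}},\qquad \mathbb P(\zeta>u)=u^{-1/\rho}\quad(u\ge1).$$
Let $X_1$ be uniform on $\{-1,1\}$ and independent of $X_0$, and let the inactive predictors be Weibull. With $\Lambda(x)=1/(1+e^{-x})$ and $0<\beta\le1$, generate $Y\in\{0,1\}$ by
$$\mathbb P(Y=1\mid X)=\Lambda(X_0+\beta X_1).$$

All $a_j$ vanish, $\alpha_1\asymp\beta$, and $\alpha_j=0$ for $j\in\mathcal N$. The variable $X_0$ is bounded above, and $\mathbb P(X_0<-u,Y=1)\le e^{1-u}$. Hence $\max_i|Z_iY_i|=O_p(\log n)$. Conditions 1–4 hold when $\beta=n^{-\kappa}$.

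*Example 3* Put $\gamma=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$. Theorem 4 of Hu and Lin bounds the probability that more than $|\mathcal A|$ predictors have $\hat l_j\ge c_1^2n^{2\tau}$. When the inactive signals vanish, $\gamma<2$, $\omega<1/4$ and $\omega<\tau<1/2-\kappa$, the stated bound is
$$q\exp(-Cn^{2\tau})+q\exp(-Cn^{\gamma/6}).$$

In Example 2 take $\beta=n^{-\kappa}$ and
$$\kappa=0.4,\quad \rho=0.48,\quad \gamma_1=1,\quad \gamma_2=9,\quad \omega=0.01,\quad \tau=0.08,\quad \log q\sim n^{0.14}.$$
The hypotheses listed in that theorem hold, as does (1). The bound tends to zero, because $2\tau=0.16$ and $\gamma/6=0.15$. However, $\xi=0.12$, and the proof of Theorem 2 shows that whp more than $\sqrt q$ inactive predictors have $\hat l_j\ge n^{0.2}$. The probability in question therefore tends to one.

*Example 4* Take $X_0$ and $X_1$ from Example 2 with $\rho=1/3$. Let $\mathcal D=\{1\}$ and $\mathbb P(Y=1\mid X)=\Lambda(X_1-X_0)$. Then (1) holds, and so do the hypotheses listed in Theorem 3 of Hu and Lin, with $\kappa=0$, $c_1=\alpha_1$, $\omega=1/3$ and $\gamma_1=\gamma_2=16$. For $\tau=3/8$, that theorem bounds the probability of missing $X_1$ by $e^{-Cn}$. We prove in Sect. 6 that, for large $n$,
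$$\mathbb P(\hat l_1<c_1^2n^{3/4})\ge\exp(-C'n^{3/4}). \tag{8}$$
Here $U_1$ is bounded, but its least squares residual need not be.

Examples 3 and 4 are not elliptical. They do not contradict the two theorems if ellipticity is counted among their hypotheses.

## 5 Discussion

Under linear conditional means, estimating the centralization can cost empirical likelihood screening a power of $n$ in $\log q$. Theorems 1 and 2 identify that power, and Theorem 3 gives the constant in a linear model. A bound on $\max_i|Z_iY_i|$ does not prevent the loss, because the damaging observations can have $Y_i=0$. Centralizing the response prevents it under Condition 5, at the cost of solving one linear system.

The results are asymptotic and concern a conditioning set with a fixed law. Theorems 1–4 do not cover $\kappa=0$, growing conditioning sets, or nonparametric centralization.

## 6 Proofs

We write $\pi_n$ for a power of $\log n$ that may change from line to line.

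*Proof of Lemma 1* We apply Markov's inequality to a product, as in testing by betting (Waudby-Smith and Ramdas 2024). We may assume $\delta\le1$. For all real $y$,
$$(1+y)_+^\vartheta\le1+\vartheta y-\tfrac12\vartheta(1-\vartheta)y^2+C|y|^{2+\delta}.$$
For $|y|\le1/2$ this is Taylor's formula, and otherwise the last term dominates.

Take a $1/n$-net of the unit ball of $\mathbb R^d$ with at most $(3n)^d$ points. For a net point $u$ put $y_u(w)=u^{\mathrm T}w+|w|/n$. Apply Markov's inequality to $\prod_i\{1+y_u(W_{ij})\}_+^\vartheta$ and use $1+x\le e^x$. With probability at least $1-1/n$, for all $j$ and $u$,
$$\vartheta\sum_i\log\{1+y_u(W_{ij})\}\le n\mathbb E\big\{\vartheta y_u-\tfrac12\vartheta(1-\vartheta)y_u^2+C|y_u|^{2+\delta}\big\}+L+C\log n,$$
where $y_u=y_u(W_j)$ on the right.

If $|v|\le1$ and $|v-u|\le1/n$, then $0\le y_u(w)-v^{\mathrm T}w\le2|w|/n$. After enlarging $C$, the inequality therefore holds with $v^{\mathrm T}w$ in place of $y_u(w)$. Take $v=\lambda t$. For $|\lambda|\le1/K$,
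$$G(\lambda):=\sum_i\log(1+\lambda t^{\mathrm T}W_{ij})\le n\lambda\mu-\frac{1-\vartheta}2n\lambda^2\sigma^2+\frac{L+C\log n+Cn|\lambda|^{2+\delta}}{\vartheta}.$$

Put $B=L+nm^2$ and $\lambda_0=A\sqrt{B/n}=o(1)$, with $A$ a large constant. Then $n\lambda_0^{2+\delta}=o(B)$, and
$$G(\pm\lambda_0)\le B\{A-(1-\vartheta)A^2/(2K)+C+o(1)\}<0 .$$
The function $G$ is concave and upper semicontinuous, and $G(0)=0$. Its maximum is therefore attained in $[-\lambda_0,\lambda_0]$. This gives the first inequality in (4). Maximizing the quadratic gives the second. □

*Proof of Lemma 2* Choose $C_0$ so that, for large $n$,
$$\mathbb E\big[\exp(K'|U_j|^{\gamma_1})\,1\{|U_j|>T\}\big]\le n^{-2}. \tag{9}$$
Then $\mathbb E\exp(K'\sum_{i\in I_j}|U_{ij}|^{\gamma_1})\le2$. Markov's inequality and a union bound give (a).

By Condition 4 and the quantile transformation, we may suppose that $|Z_i|\le K_4\upsilon_i^{-\rho}$, where the $\upsilon_i$ are independent and uniform on $(0,1)$. Put $z=K_4(n/L)^\rho$.

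The vector $ZU_j1\{|Z|\le z,\ |U_j|\le T\}$ is bounded by $Tz$. Its mean is $O(1/n)$, by $\mathbb E(U_j\mid Z)=0$, (9) and the Cauchy–Schwarz inequality. Its second moment is at most $CT^2$. If $\rho<1/2$, Hölder's inequality improves this to $C$, because $Z$ has a moment of order greater than two. By Bernstein's inequality, the sum of its $n$ copies is $O_p(h_n\sqrt{nL}+TzL)$, uniformly over $J$.

The remaining terms in (b) sum to at most $T\sum_i|Z_i|1\{|Z_i|>z\}$ in norm. This bound does not depend on $j$, and its mean is at most $2TzL$. Since $zL=K_4\sqrt{nL}\,(L/n)^{1/2-\rho}$, part (b) follows.

On the event in (a) we have $|I_j|\le CL$, and the $k$th largest of the $|U_{ij}|$, $i\in I_j$, is at most $(CL/k)^{1/\gamma_1}$. Daniels (1945) showed that the uniform order statistics satisfy
$$\mathbb P(\upsilon_{(k)}\ge xk/n\text{ for all }k)=1-x,\qquad 0<x<1.$$
Thus the $k$th largest $|Z_i|$ is at most $O_p(1)(n/k)^\rho$, uniformly in $k$. By the rearrangement inequality,
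$$\max_{j\in J}\sum_{i\in I_j}|Z_i||U_{ij}|=O_p\Big(n^\rho L^{1/\gamma_1}\sum_{k\le CL}k^{-\rho-1/\gamma_1}\Big)=O_p\big(n^\rho L^{1/\gamma_1}+n^\rho L^{1-\rho}\log n\big).$$
The last term is $O(h_n\sqrt{nL})$. Now (c) follows from (b), (2) and $\hat\Sigma\to_p\Sigma$. □

*Proof of Lemma 3* Both $\psi(Z)$ and $Z\psi(Z)^{\mathrm T}$ are bounded, so $\mathbb E|ZV|^{2+\delta}\le C$. By (3),
$$\theta:=\tilde b-b=\Big(\sum_iZ_i\psi_i^{\mathrm T}\Big)^{-1}\sum_iZ_iV_i=O_p(n^{-1/2}),\qquad \tilde Y_i=V_i-\theta^{\mathrm T}\psi_i. \tag{10}$$

Write the $i$th estimating function as $g_{ij}+e_{ij}$. For $\hat l_j$, take $g_{ij}=U_{ij}Y_i$ and $e_{ij}=-\Delta_j^{\mathrm T}Z_iY_i$. For $\tilde l_j$, take $g_{ij}=U_{ij}V_i$ and $e_{ij}=-U_{ij}\theta^{\mathrm T}\psi_i-\Delta_j^{\mathrm T}Z_i\tilde Y_i$.

The following statements hold whp, uniformly over $j\in\mathcal A$. By the tail bounds, all $|U_{ij}|$, $|Y_i|$ and $|V_i|$ are at most $\pi_n$. Truncation at this level and Hoeffding's inequality give
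$$\Big|\sum_ig_{ij}-n\alpha_j\Big|\le\sqrt n\,\pi_n,\qquad \sum_ig_{ij}^2\le ns_j^2+\sqrt n\,\pi_n .$$
Lemma 2(c) with $\rho=1/2$ and $L=\log n$ gives $|\Delta_j|\le\pi_n/\sqrt n$. Together with (10) and $\sum_i|Z_i|^2=O_p(n)$, this gives $\sum_ie_{ij}^2\le\pi_n$. The last display therefore also holds for $g_{ij}+e_{ij}$, and $\max_i|g_{ij}+e_{ij}|\le\pi_n$.

Take $\lambda=\operatorname{sign}(\alpha_j)cn^{-\kappa}/s_j$, so that $\lambda\pi_n\to0$. As $y\to0$ we have $\log(1+y)\ge y-\{1/2+o(1)\}y^2$. The ratio is therefore at least
$$2|\lambda|(n|\alpha_j|-\sqrt n\,\pi_n)-\{1+o(1)\}n\lambda^2s_j^2\ge\{c^2-o(1)\}n^{1-2\kappa}.\qquad\square$$

*Proof of Theorem 1* The bound for the active predictors is Lemma 3, with all $s_j$ equal to a large constant.

Put $L=\log\max(q,n)$. Lemma 2(c) and the assumptions on $q$ give
$$\max_{j\in\mathcal N}|\Delta_j|=o_p(n^{-\kappa}). \tag{11}$$
Apply Lemma 1 with $W_j=(U_jY,ZY)$ and $\vartheta=1/2$. By (2), $\hat g_{ij}=t^{\mathrm T}W_{ij}$ for $t=(1,-\Delta_j)$. For this $t$,
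$$\mu=\alpha_j-\Delta_j^{\mathrm T}\mathbb E(ZY),\qquad \sigma\ge\sqrt{c_2}-C|\Delta_j| .$$
By (11), there is a nonrandom $m=o(n^{-\kappa})$ for which whp all these vectors are admissible. Then (4) gives $\max_{j\in\mathcal N}\hat l_j=o_p(n^{1-2\kappa})$.

Now let $X$ be elliptical. It suffices to prove (11). There is a spherical vector $(S_1,S_2)$ with identity covariance such that $S_1$ is a nonsingular linear transform of $X_{\mathcal C}$ and $U_j=u_j^{\mathrm T}S_2$, where $|u_j|\le1$. Put $\nu^2=|S_2|^2/\dim(S_2)$. Given $(Z,\nu)$, the vector $S_2$ is uniform on a sphere, so $\mathbb E(e^{xU_j}\mid Z,\nu)\le e^{x^2\nu^2/2}$. A union bound gives
$$\max_j\Big|\sum_iZ_iU_{ij}\Big|^2=O_p\Big(L\sum_i|Z_i|^2\nu_i^2\Big).$$

Fix $j\in\mathcal N$. Conditions 2 and 3 and the Cauchy–Schwarz inequality give $|u_j|\ge c$. Every known predictor has the law of $U_j/|u_j|$, and so has a finite fourth moment. Hence $\mathbb E(|Z|^2\nu^2)=\mathbb E(|Z|^2U_j^2)/|u_j|^2\le C$. It follows that $\max_j|\Delta_j|=O_p(\sqrt{L/n})$, which proves (11). □

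*Proof of Lemma 4* Condition on all $(Z_i,Y_i)$ and fix an index $k$ satisfying (5). We may restrict attention to an event of probability tending to one on which
$$\hat\Sigma=\Sigma+o(1),\qquad \frac1n\sum_{i\ne k}Z_iY_i=\mathbb E(ZY)+o(1),\qquad \frac1n\sum_{i\ne k}Y_i^2=\mathbb EY^2+o(1).$$
We may also require $\max_i|Z_i|^2=o(n)$ and $\max_i(|Y_i|+|Z_iY_i|)\le\pi_n$. Then $M=nm/|F_k|\to\infty$.

For $j\in\mathcal N$, consider two independent events. The first is
$$-\operatorname{sign}(F_k)X_{kj}\in[M,2M].$$
For large $n$ its probability is at least $\frac14\exp(-K_0M^{\gamma_1})$. The second is that $\max_{i\ne k}|X_{ij}|\le\pi_n$ and
$$\Big|\sum_{i\ne k}X_{ij}Z_i\Big|+\Big|\sum_{i\ne k}X_{ij}Y_i\Big|+\Big|\sum_{i\ne k}(X_{ij}^2-1)Y_i^2\Big|\le\sqrt n\,\pi_n .$$
Its probability is at least $1/2$, by the tail bound and Chebyshev's inequality.

Suppose that both events occur. By (2) and (5),
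$$\Delta_j=n^{-1}\hat\Sigma^{-1}Z_kX_{kj}+o(m)=O(m).$$
Consequently $\max_{i\ne k}|\hat g_{ij}|\le\pi_n$, and
$$\sum_{i\ne k}\hat g_{ij}=-F_kX_{kj}+o(nm)\ge\{1-o(1)\}nm,\qquad \sum_{i\ne k}\hat g_{ij}^2=\{1+o(1)\}n\mathbb EY^2 .$$
Also $|\Delta_j^{\mathrm T}Z_k|=O(M|Z_k|^2/n)=o(M)$. The $k$th residual thus has the sign of $-F_k$, and $\hat g_{kj}\ge0$ by (5). Take $\lambda=m/\mathbb EY^2$, drop the $k$th term and expand the logarithm. This gives $\hat l_j\ge\{1-o(1)\}nm^2/\mathbb EY^2$.

The events are conditionally independent across $j$. The number of indices for which both occur is binomial with mean at least $Q/8\to\infty$, so whp it is at least $Q/16$. □

*Proof of Theorem 2* Suppose first that $\xi=1-2\kappa$. Use model (i) of Example 1, which satisfies Conditions 1–4 for all $\gamma_1,\gamma_2,\rho$. Let $\hat S$ consist of the $j$ for which at most $\sqrt q$ other indices $k$ have $\hat l_k\ge\hat l_j$. Then $|\hat S|\le\sqrt q+1$. By symmetry $\mathbb P_j(j\in\hat S)$ does not depend on $j$, and by (7) it tends to zero.

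Otherwise $\xi=\gamma_1(1-\kappa-\rho)$. Use Example 2 with $\beta=n^{-\kappa}$. Choose $t_n\to\infty$ such that $t_n\le\log n$ and $t_n^{2\gamma_1}n^\xi=o(\log q)$.

We verify (5) with $D=n^\rho/t_n$. Here $F=\mathbb E(X_0Y)X_0$, plus $\mathbb EY$ if $Z$ contains a constant. Since $\Lambda$ is strictly increasing, $\mathbb E(X_0Y)\ge c$. If $\rho=0$, whp some $k$ has $X_{k0}=1$ and $Y_k=0$, and it satisfies (5). If $\rho>0$, let $k$ minimize $X_{k0}$. Then $-X_{k0}/n^\rho$ has a positive limit in distribution. Hence whp $Y_k=0$ and $|F_k|\ge c|Z_k|\ge D$.

Apply Lemma 4 with $m=t_nn^{-\kappa}$. Since $(nm/D)^{\gamma_1}=t_n^{2\gamma_1}n^\xi$, whp $q^{1-o(1)}$ inactive predictors have $\hat l_j\ge ct_n^2n^{1-2\kappa}$.

For the active predictor, $\Delta_1=O_p(n^{-1/2})$. Lemma 1 with $W_1=(X_1Y,ZY)$, $L=\log n$ and $m=Cn^{-\kappa}$ gives $\hat l_1=O_p(n^{1-2\kappa})$. This proves the theorem. □

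*Proof of Theorem 3* Write $\alpha=n^{-\kappa}$ and $D_n=\{2R^2(1-R^2)\log n\}^{1/2}$. The assumption on $\gamma_1$ implies $\gamma_1<1$ and $L^*=o(n\alpha^2)$. We have $\Delta_1=O_p(n^{-1/2})$ and $\mathbb E(X_1Y)^2\to1$. Lemma 3, and Lemma 1 with $\vartheta$ arbitrarily small, give
$$\hat l_1=\{1+o_p(1)\}n\alpha^2. \tag{12}$$

The variables $F\sim N(0,R^2)$ and $Y-F\sim N(0,1-R^2)$ are independent. Fix $x\ge0$. The probability that $|F|>u$ and $\operatorname{sign}(F)Y\le x$ lies between
$$2\mathbb P(u<F\le u+1)\,\mathbb P(Y-F\le-u-1)\quad\text{and}\quad2\mathbb P(F>u)\,\mathbb P(Y-F\le x-u).$$
As $u\to\infty$, its logarithm is therefore asymptotic to $-u^2/\{2R^2(1-R^2)\}$. Hence
$$\max\{|F_i|:\operatorname{sign}(F_i)Y_i\le x\}=\{1+o_p(1)\}D_n. \tag{13}$$
Also $\max_i(|Z_i|+|Y_i|)\le CD_n$ whp.

Let $\log q\ge(1+\eta)L^*$. By (13) with $x=0$, Lemma 4 applies with $D=(1-\epsilon)D_n$ and $m=(1+\epsilon)\alpha$. For small $\epsilon>0$ it yields at least $\exp(\eta L^*/2)$ inactive predictors with $\hat l_j\ge(1+\epsilon)n\alpha^2$. With (12), this proves the second assertion.

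Now let $\log q\le L:=(1-\eta)L^*$. Apply Lemma 2 to $J=\mathcal N$, with $K_2=K_0$, with $K'$ close to $K_0$ and with any $\rho\in(0,1/2)$. Since $\gamma_1<1$, whp for all $j\in\mathcal N$,
$$\sum_{i\in I_j}|X_{ij}|\le\Big(\sum_{i\in I_j}|X_{ij}|^{\gamma_1}\Big)^{1/\gamma_1}\le(1-\eta/2)\frac{n\alpha}{D_n}. \tag{14}$$
By Lemma 2(b), the other observations contribute $o_p(n\alpha)$ to $\sum_iZ_iX_{ij}$. Thus whp $\max_j|\Delta_j|\le C\alpha$ and, uniformly in $j$,
$$\mu_j:=-\Delta_j^{\mathrm T}\mathbb E(ZY)=-\frac1n\sum_{i\in I_j}F_iX_{ij}+o_p(\alpha). \tag{15}$$

Apply Lemma 1 as in the proof of Theorem 1, now with $m=C\alpha$ and $\vartheta=\eta/2$. By independence, $\sigma^2\ge1$. If $\lambda_j$ is the maximizing multiplier, then whp for all $j\in\mathcal N$,
$$\hat l_j\le2n\lambda_j\mu_j+o(n\alpha^2),\qquad \hat l_j\le\frac{n\mu_j^2}{1-\eta/2}+o(n\alpha^2). \tag{16}$$

Consider any $j\in\mathcal N$ with $\hat l_j\ge n\alpha^2/2$. The first inequality gives $\lambda_j\mu_j\ge\alpha^2/5$. Changing the sign of $X_j$ if necessary, we may suppose that $\mu_j>0$ and $\lambda_j\ge c\alpha$. For every $i$ we have $1+\lambda_j\hat g_{ij}>0$ and $|\Delta_j^{\mathrm T}Z_iY_i|=o(1)$. Hence
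$$X_{ij}Y_i\ge-B\quad\text{for all }i,\qquad\text{where }B=C/\alpha .$$

The terms of the sum in (15) with $|X_{ij}|\le B$ have total absolute value at most
$$CD_nB^{1-\gamma_1}L^*=O(D_n\alpha^{\gamma_1}\,n\alpha)=o(n\alpha).$$
A term with $|X_{ij}|>B$ increases $\mu_j$ only if $F_iX_{ij}<0$. In that case
$$\operatorname{sign}(F_i)Y_i=-X_{ij}Y_i/|X_{ij}|\le1,$$
so $|F_i|\le\{1+o_p(1)\}D_n$ by (13) with $x=1$. Now (14) and (15) give $\mu_j\le\{1-\eta/2+o_p(1)\}\alpha$.

The second inequality in (16) yields $\hat l_j\le\{1-\eta/2+o_p(1)\}n\alpha^2$, uniformly over the indices considered. All other inactive statistics are below $n\alpha^2/2$. Comparison with (12) proves separation. □

*Proof of Theorem 4* The bound for the active predictors is Lemma 3 with $s_j^2=\mathbb E(U_jV)^2$.

For $j\in\mathcal N$ put
$$W_j=\big(U_jV,\ U_j\psi(Z),\ ZV,\ Z\otimes\psi(Z)\big).$$
All moments of $V$ are bounded, so Hölder's inequality gives $\mathbb E|W_j|^{2+\delta/2}\le C$. However large $\Delta_j$ is, the vector
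$$(t_0,t_1)=(1,-\Delta_j)/(1+|\Delta_j|^2)^{1/2}$$
has unit length. By (10) and scale invariance, $\tilde l_j$ is the ratio computed from
$$(t_0U_{ij}+t_1^{\mathrm T}Z_i)(V_i-\theta^{\mathrm T}\psi_i)=t^{\mathrm T}W_{ij},\qquad t=(t_0,\,-t_0\theta,\,t_1,\,-t_1\otimes\theta).$$
By (3) and Condition 5, this vector satisfies
$$|t|^2=1+|\theta|^2,\qquad \mu=t_0\alpha_j-t_1^{\mathrm T}\Omega\theta,\qquad \sigma\ge\sqrt{c_3}-C|\theta| .$$

The error $\theta=O_p(n^{-1/2})$ is common to all $j$. So whp all these vectors are admissible with
$$m=\max_{j\in\mathcal N}|\alpha_j|+(\log n/n)^{1/2}=o(n^{-\kappa}).$$
Lemma 1 with $L=\log\max(q,n)$ gives $\max_{j\in\mathcal N}\tilde l_j\le2\vartheta^{-1}\log q+o(n^{1-2\kappa})$ whp. Since $\vartheta<1$ is arbitrary, the stated bound follows.

For the last assertion, choose $c>c_*$ with $c^2/2<\liminf\log q/n^{1-2\kappa}$, and use model (ii) of Example 1. There $V=Y$, $\alpha_{j_0}=m$ and $\mathbb E(U_{j_0}V)^2=1+2m^2$, so the assumptions hold for large $n$. By (7) with $d=1$, every ranking fails for some choice of $j_0$. □

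*Proof of (8)* Let $H$ be the hat matrix of the $Z_i$, and let $x=(X_{i1})_{i\le n}$ and $y=(Y_i)_{i\le n}$. Put
$$S=\sum_i\hat g_{i1}=y^{\mathrm T}(I-H)x,$$
so that $S\le n$. The matrix $H$ has rank at most two and is independent of $x$. By Hoeffding's inequality, each of the events $y^{\mathrm T}x<n\alpha_1/2$ and $|Hx|>\sqrt n\,\alpha_1/2$ has probability $O(e^{-cn})$. Hence $\mathbb P(S<0)=O(e^{-cn})$.

Fix an index $k$. With probability at least $cn^{-3/2}$, we have
$$-2\sqrt n\le X_{k0}\le-\sqrt n,\qquad \Big|\frac1n\sum_iX_{i0}\Big|\le\frac12,\qquad \sum_iX_{i0}^2\le6n,$$
and at least $cn$ indices $i\ne k$ have $X_{i0}\le-1$. These indices satisfy $H_{ki}\ge c/\sqrt n$.

Choose $N=\lceil An^{3/4}\rceil$ of them. With conditional probability at least $2^{-N-1}$, all the chosen indices have $x_i=1$ and the other terms of $(Hx)_k$ have a nonnegative sum. Given this, $Y_k=1$ with probability at least $1/2$, and then
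$$\hat g_{k1}\le1-cAn^{1/4}.$$

After removing the event $S<0$, an event of probability at least $\exp(-C'n^{3/4})$ remains. On it, $\sum_i\log(1+\lambda\hat g_{i1})\le\lambda S$ with $0\le S\le n$, and the sum is finite only if $\lambda<1/(cAn^{1/4}-1)$. Thus $\hat l_1\le2n/(cAn^{1/4}-1)$, which is less than $c_1^2n^{3/4}$ when $A$ is large. □
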